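# Frontier Sampling without Mixing: Optimal Finite-Budget Guarantees on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier Sampling (FS) crawls a graph with $m$ dependent random walkers started at uniformly sampled vertices. It was designed for disconnected and loosely connected graphs, yet the theorem of Ribeiro and Towsley that supports it covers only the steady state of a connected, non-bipartite graph. In this work we prove a version of that theorem for every graph, from the uniform start, after any number $B$ of steps. Let $\kappa$ be the largest average degree of a subgraph divided by the average degree of the graph, and let $K=\min\{B,m/\kappa\}$. We show that the sampled edges are uniform up to $O(1/K)$, that the walkers are in steady state up to $O(K^{-1/2})$, and that edge averages obey the Bernstein inequality of $K$ independent uniform edges. All three rates are optimal, and the last cannot be improved by any sampling algorithm with the same budgets. We also give a finer bound whose variance term is sharp, up to a constant factor, on each individual graph.

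## 1. Introduction

Large networks are often studied through two operations: drawing a uniformly random vertex, and moving from a known vertex to a neighbor. Many characteristics of interest are averages over edges, and neither operation returns a uniform edge. A random walk eventually does, unless it is trapped in one part of the graph.

Ribeiro and Towsley [1] proposed *Frontier Sampling* to avoid such traps. FS places $m$ walkers at uniform vertices. At each step it moves one of them, chosen with probability proportional to its current degree. Their main theorem [1, Theorem 5.2] assumes a connected, non-bipartite graph and a process in steady state. It asserts that (I) the sampled edges are uniform and stationary, (II) the law of the walkers is proportional to the sum of their degrees, and (III) edge averages obey the strong law of large numbers.

These hypotheses leave out the situations for which FS was built. The usual quantitative tools do not help, since they need a spectral gap, and here the gap is tiny or zero. The good behavior of FS on such graphs has been supported by simulations and by a limit $m\to\infty$ on a fixed graph [1, Theorem 5.4].

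### Contributions

We remove all three hypotheses and make each conclusion quantitative, without changing the algorithm or the estimator. With $K=\min\{B,m/\kappa\}$, Theorem 5.2 below shows that on every graph:

- a random one of the $B$ sampled edges is within $O(1/K)$ of uniform in total variation;
- the law of the walkers, averaged over steps $B$ and $B+1$, is within $O(K^{-1/2})$ of the steady state;
- the sample mean of a $[0,1]$-valued edge function of variance $\sigma^2$ errs by $\epsilon$ with probability at most $C\exp(-cK\epsilon^2/(\sigma^2+\epsilon))$.

These bounds do not involve the size, maximum degree or mixing time of the graph. For example, $\kappa=1$ for trees and regular graphs, and $\kappa<6$ for planar graphs. On all of these a constant number of walkers and steps achieves any fixed accuracy.

We make two further contributions. (1) We prove matching lower bounds for the three rates. The third holds for all adaptive algorithms, so FS is a minimax optimal estimator of edge label densities, simultaneously in both budgets, the density, the accuracy and the confidence. (2) We prove a graph-by-graph bound (Theorem 5.3) that also benefits from a spectral gap when there is one.

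The result also improves on the published sublinear-time samplers for this task. To estimate a label density $p$ to relative error $\epsilon$ with probability $1-\delta$, FS needs $B=O(\log(1/\delta)/(p\epsilon^2))$ steps and $\kappa B$ walkers. Drawing that many edges with the sampler of Eden, Ron and Rosenbaum [5] costs a further factor of $\epsilon^{-1}\log^3|V|$.

### Outline

Section 2 fixes notation. Section 3 compares vertex averages with edge averages. Section 4 studies the walkers in continuous time. Section 5 states the main theorems, and Section 6 shows that they are optimal. Section 7 covers related work and Section 8 concludes. The proofs of the main theorems are completed in Appendices A and B.

## 2. Definitions

Let $G=(V,E)$ be a finite simple graph without isolated vertices. As in [1], $E$ contains both orientations of each edge. Put $n=|V|$ and $d=|E|/n$. Let $E(S)$ be the set of edges with both ends in $S$, and define

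$$\kappa=\frac1d\max_{\emptyset\ne S\subseteq V}\frac{|E(S)|}{|S|}\ \ge 1 .$$

If $G$ has arboricity $\alpha$, then $\alpha/d\le\kappa\le2\alpha/d$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\nu$ be the uniform law on $V$, and let $\pi(v)=\deg(v)/|E|$. We write $\nu g$ and $\pi g$ for the means of $g:V\to\mathbb R$. For $f:E\to\mathbb R$ let $\bar f$ be its mean over $E$, and let $\|f\|^2=\overline{f^2}$. We call $f$ *symmetric* if $f(u,v)=f(v,u)$ for all edges. For $g:V\to\mathbb R$ put

$$\tilde g(u,v)=\frac{g(u)+g(v)}2,\qquad \mathcal E(g)=\frac1{2|E|}\sum_{(u,v)\in E}(g(u)-g(v))^2 .$$

Note that $\|\tilde g\|^2=\pi(g^2)-\mathcal E(g)/2$.

The state of FS after $k$ steps is $L_k\in V^m$, and $L_0$ has law $\nu^m$. Let $D(x)=\sum_i\deg(x_i)$. Step $k$ picks one of the $D(L_{k-1})$ pairs (walker, outgoing edge) uniformly, moves that walker, and records the edge $e_k$. The budget $B$ counts steps only. We write

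$$\hat f_B=\frac1B\sum_{k=1}^Bf(e_k),\qquad p_B(e)=\frac1B\sum_{k=1}^B\mathbb P(e_k=e).$$

FS is the simple random walk on the Cartesian power $G^m$ [1, Lemma 5.1]. Its transition matrix $P$ is reversible with respect to

$$\pi_m(x)=\nu^m(x)\,\frac{D(x)}{md},$$

which is the steady state of [1]. Under $\pi_m$, one uniformly chosen walker has law $\pi$ and the others have law $\nu$, independently. Started from $\pi_m$, the sampled edges are uniform and stationary. None of these facts needs connectivity.

Finally, let $s=m/B$ and $Q(g)=\mathcal E(g)+s\operatorname{Var}_\nu g$. With maxima over non-constant $g$, define

$$\tau=1+\max_g\frac{\operatorname{Var}_\pi g}{Q(g)},\qquad \mathcal V(f)=\|f\|^2+\max_{g:\ \nu g=0}\frac{\big(\overline{f\tilde g}\big)^2}{Q(g)} .$$

We use three effective sample sizes:

$$K=\min\{B,m/\kappa\},\qquad N=B/\tau,\qquad M=B/\mathcal V(1).$$

For every $g$, and every $f$ with $\bar f=0$, the definitions and Cauchy–Schwarz give

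$$(\pi g-\nu g)^2\le\mathcal V(1)Q(g),\qquad \big(\overline{f\tilde g}\big)^2\le\mathcal V(f)Q(g),\qquad \mathcal V(f)\le\tau\|f\|^2. \tag{1}$$

## 3. Vertex vs. edge averages

A function can be large under $\pi$ and small under $\nu$, as the indicator of a hub is. In a sparse graph such a function must vary along many edges. The next lemma is a form of an inequality of Bonnefont, Golénia and Keller [10].

**Lemma 3.1.** *For every $g$, $\ \pi(g^2)\le2\mathcal E(g)+2\kappa\,\nu(g^2)$.*

*Proof.* For an edge $(u,v)$, let $a\le b$ be the numbers $|g(u)|$ and $|g(v)|$. Then $(a^2+b^2)/2\le2a^2+(b-a)^2$. The mean of the left side over $E$ is $\pi(g^2)$, and the mean of $(b-a)^2$ is at most $2\mathcal E(g)$. Moreover,

$$\sum_Ea^2=\int_0^\infty|E(\{g^2>t\})|\,dt\le\kappa d\sum_Vg^2=\kappa|E|\,\nu(g^2).\qquad\square$$

Let $\lambda=\min_g\mathcal E(g)/\operatorname{Var}_\pi g\in[0,2]$ be the spectral gap of a single random walk on $G$.

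**Corollary 3.2.** *We have $N,M\ge K/3$. Also $N\ge\lambda B/3$ and $M\ge\lambda B/(3d)$.*

*Proof.* Lemma 3.1 applied to $g-\nu g$ gives

$$\operatorname{Var}_\pi g+(\pi g-\nu g)^2\le2\mathcal E(g)+2\kappa\operatorname{Var}_\nu g\le2(B/K)\,Q(g).$$

Hence $\tau,\mathcal V(1)\le3B/K$. Next, $\tau\le1+1/\lambda\le3/\lambda$. Since $\nu\le d\pi$, we have $(\pi g-\nu g)^2\le d\operatorname{Var}_\pi g$, so $\mathcal V(1)\le d\tau$. $\square$

## 4. Random walks in continuous time

We use the distributed form of FS [1, Theorem 5.5]. Let $X_t=(X^1_t,\dots,X^m_t)$ consist of independent walkers, each crossing each outgoing edge at rate one. The jump chain of $X$ is FS. The rates are symmetric, so $X$ started from $\nu^m$ is stationary and reversible.

Let $T_k$ be the time of the $k$-th jump, and let $S_t(f)$ be the sum of $f$ over the edges crossed by time $t$. Then $B\hat f_B=S_{T_B}(f)$ and $\mathbb ES_t(f)=mdt\bar f$. The expected number of jumps equals $B$ at time

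$$T=\frac{B}{md}=\frac1{sd}.$$

### 4.1 Variance and running time

**Lemma 4.1.** *If $f$ is symmetric, then $B\mathcal V(f)\le\operatorname{Var}S_T(f)\le2B\mathcal V(f)$.*

*Proof.* Let $F(u)=\sum_{v\sim u}f(u,v)$ and $F_0=F-\nu F$. Let $\mathcal Lg(u)=\sum_{v\sim u}(g(u)-g(v))$, so that $\langle g,\mathcal Lg\rangle_\nu=d\,\mathcal E(g)$. Summing over single jumps and ordered pairs of jumps, one walker contributes the variance

$$dT\|f\|^2+2\int_0^T(T-t)\langle F_0,e^{-t\mathcal L}F_0\rangle_\nu\,dt .$$

On an eigenvalue $y/T$ of $\mathcal L$, the second term has multiplier $2T^2(y-1+e^{-y})/y^2$. This lies between $T^2/(1+y)$ and $2T^2/(1+y)$, because $\frac{2-y}{2+y}\le e^{-y}\le\frac1{1+y}$. By symmetry $\langle F,g\rangle_\nu=d\,\overline{f\tilde g}$, so

$$T^2\langle F_0,(I+T\mathcal L)^{-1}F_0\rangle_\nu=T^2\max_{\nu g=0}\frac{\langle F,g\rangle_\nu^2}{\nu(g^2)+dT\mathcal E(g)}=dT\big(\mathcal V(f)-\|f\|^2\big).$$

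Multiply by $m$ and use $mdT=B$. $\square$

We will use Maurer's inequality [18]: for independent $\xi_i\ge0$ and $x>0$,

$$\mathbb P\Big(\sum\xi_i\le\sum\mathbb E\xi_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb E\xi_i^2}\Big). \tag{2}$$

**Lemma 4.2.** *$\mathbb P(T_B>2T)\le\eta$, where $\eta=\min\{8/M,\ e^{-\min\{m,M\}/24}\}$.*

*Proof.* The event is $\{S_{2T}(1)<B\}$. The variable $S_{2T}(1)$ has mean $2B$. By stationarity and Lemma 4.1, its variance is at most $4\operatorname{Var}S_T(1)\le8B^2/M$. Chebyshev's inequality gives the first bound. For the second, apply (2) to the jump counts of the $m$ walkers. Their second moments sum to at most $8B^2/M+4B^2/m$. $\square$

### 4.2 A maximal inequality

On a disconnected graph, the top eigenvalue of the usual tilted generator can be linear in the tilt, which gives no concentration. We therefore add to that operator a restart from $\nu$ at rate $1/T$. The walkers themselves never restart. We show that the added term costs only a constant factor in probability.

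Fix a nonzero $f$ with $\bar f=0$ and $|f|\le1$. For $\theta>0$ put $q=e^{\theta f}-1$ and

$$\Lambda=\max_{\nu(w^2)=1}\Big\{\frac1{|E|}\sum_{(u,v)\in E}q(u,v)w(u)w(v)-Q(w)\Big\}. \tag{3}$$

Taking $w=1$ shows that $\Lambda\ge\bar q\ge0$.

**Lemma 4.3.** *If $\theta\le1/(8\tau)$ and $\theta^2\mathcal V(f)\mathcal V(1)\le1/68$, then $\Lambda\le34\,\theta^2\mathcal V(f)$.*

*Proof.* Write $\mathcal V=\mathcal V(f)$, $Q=Q(w)$ and $w=b+k$ with $b=\pi w$. Then $\pi(k^2)\le\tau Q$. Also $|q-\theta f|\le\theta^2f^2$ and $|q|\le2\theta$. The first term in (3) equals

$$b^2\bar q+2b\,\overline{q\tilde k}+\overline{q(u,v)k(u)k(v)}.$$

Here $\bar q\le\theta^2\mathcal V$, and the last term is at most $2\theta\tau Q\le Q/4$. By (1) and Cauchy–Schwarz,

$$\big|\overline{q\tilde k}\big|\le\theta\sqrt{\mathcal VQ}+\theta^2\|f\|\sqrt{\tau Q}\le2\theta\sqrt{\mathcal VQ}.$$

So the middle term is at most $16b^2\theta^2\mathcal V+Q/4$, and the expression in (3) is at most $17b^2\theta^2\mathcal V-Q/2$. By (1), $b^2\le2(\nu w)^2+2(\pi w-\nu w)^2\le2+2\mathcal V(1)Q$. The second hypothesis makes the total coefficient of $Q$ nonpositive. $\square$

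**Lemma 4.4.** *For every $\epsilon>0$,*

$$\mathbb P\Big(\sup_{t\le2T}|S_t(f)|\ge B\epsilon\Big)\le56\exp\Big(-c\min\Big\{\frac{B\epsilon^2}{\mathcal V(f)},\,N\epsilon,\,M\Big\}\Big).$$

*Proof.* *Step 1: an eigenfunction.* Let $f^*(u,v)=f(v,u)$ and

$$Hw(u)=\sum_{v\sim u}\Big(\tfrac12\big(e^{\theta f(u,v)}+e^{\theta f^*(u,v)}\big)w(v)-w(u)\Big).$$

The operator $w\mapsto Hw+(\nu w-w)/T$ is symmetric and has positive off-diagonal entries. By (3), its top eigenvalue is $d\Lambda$. Take a Perron eigenvector $w>0$ with $\nu w=1$. Then

$$\frac{Hw}{w}=d\Lambda+\frac{1-1/w}{T}\le d\Lambda+\frac{\log w}{T}.$$

For $x\in V^m$ put $W(x)=\prod_iw(x_i)$, so that $\mathbb EW(X_t)=1$. Let

$$A(x)=\sum_i\sum_{v\sim x_i}\Big(e^{\theta f(x_i,v)}\frac{w(v)}{w(x_i)}-1\Big),$$

and define $A^*$ in the same way from $f^*$. Summing the bound on $Hw/w$ over the walkers gives

$$\tfrac12(A+A^*)\le(B\Lambda+\log W)/T. \tag{4}$$

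*Step 2: forward and backward martingales.* The exponential martingale of the edge crossings is

$$Z_t=\frac{W(X_t)}{W(X_0)}\exp\Big(\theta S_t(f)-\int_0^tA(X_r)\,dr\Big).$$

The time reversal of $X$ on $[0,T]$ has the same law as $X$. Let $Z^*$ be the corresponding martingale for the reversed process and the function $f^*$. The ratios of $W$ cancel in the product $Z_tZ_T^*/Z^*_{T-t}$. So, whenever $t\le T$ is not a jump time,

$$2\theta S_t(f)=\log Z_t+\log\frac{Z_T^*}{Z^*_{T-t}}+\int_0^t(A+A^*)(X_r)\,dr. \tag{5}$$

Define

$$U=\sup_{t\le T}\log Z_t,\qquad U^*=\sup_{r\le T}\log\frac{Z_T^*}{Z_r^*},\qquad J=\frac1T\int_0^T\log^+W(X_r)\,dr .$$

By (4) and (5), almost surely

$$\theta\sup_{t\le T}S_t(f)\le B\Lambda+U/2+U^*/2+J. \tag{6}$$

*Step 3: tails.* Let $y>0$. Doob's inequality gives $\mathbb P(U\ge y)\le e^{-y}$. Jensen's inequality and stationarity give $\mathbb Ee^J\le\mathbb E\max\{1,W(X_0)\}\le2$, so $\mathbb P(J\ge y)\le2e^{-y}$.

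To bound $U^*$, take expectations in (5) at $t=T$. Since $\mathbb ES_T(f)=0$, $\mathbb E\log Z_T\le0$ and $\mathbb E\log W(X_r)\le0$, inequality (4) yields $-\mathbb E\log Z_T^*\le2B\Lambda$. As $\mathbb E\log^+Z_T^*\le1$, we get $\mathbb E\log^-Z_T^*\le2B\Lambda+1$.

For $j=0,1,\dots$, let $\Omega_j$ be the event that $Z_r^*\le e^{-j}$ for some $r\le T$. Optional stopping at the first such $r$ gives

$$\mathbb P(\Omega_j,\ Z_T^*\ge ze^{-j})\le\mathbb P(\Omega_j)/z\qquad(z>0). \tag{7}$$

With $z=e$, this implies $\mathbb P(\Omega_j)\le2\,\mathbb P(-\log Z_T^*>j-1)$. Hence

$$\sum_{j\ge0}\mathbb P(\Omega_j)\le2+2\,\mathbb E\log^-Z_T^*\le4(1+B\Lambda).$$

If $U^*\ge y$ and $j$ is the largest index for which $\Omega_j$ occurs, then $Z_T^*\ge e^{y-j-1}$. Summing (7) with $z=e^{y-1}$ gives $\mathbb P(U^*\ge y)\le4e(1+B\Lambda)e^{-y}$.

*Step 4: choice of $\theta$.* By (6) and Step 3,

$$\mathbb P\Big(\theta\sup_{t\le T}S_t(f)\ge B\Lambda+2y\Big)\le14\,e^{B\Lambda-y}.$$

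This bound is trivial for $y\le0$. Choose $y$ so that $B\Lambda+2y=\theta B\epsilon/2$, and take

$$\theta=\min\Big\{\frac{\epsilon}{408\,\mathcal V(f)},\ \frac1{8\tau},\ \frac1{\sqrt{68\,\mathcal V(f)\mathcal V(1)}}\Big\}.$$

Lemma 4.3 gives

$$\mathbb P\Big(\sup_{t\le T}S_t(f)\ge B\epsilon/2\Big)\le14\,e^{51B\theta^2\mathcal V(f)-B\theta\epsilon/4}\le14\,e^{-B\theta\epsilon/8}.$$

Up to constants, the three possible values of $B\theta\epsilon$ are $B\epsilon^2/\mathcal V(f)$, $N\epsilon$, and the geometric mean of $B\epsilon^2/\mathcal V(f)$ and $M$. Apply the bound to $f$ and $-f$, on each of $[0,T]$ and $[T,2T]$. $\square$

## 5. Frontier Sampling with a finite budget

The following lemma reduces a comparison between $\nu^m$ and $\pi_m$ to a comparison between $\nu$ and $\pi$. For $\Psi:V^m\to\mathbb R$ put

$$\mathcal E_m(\Psi)=\langle\Psi,(I-P)\Psi\rangle_{\pi_m},\qquad g_i(v)=\mathbb E_{\nu^m}[\Psi\mid x_i=v],\qquad g_\Psi=\frac1m\sum_ig_i .$$

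**Lemma 5.1.** *We have $B\,Q(g_\Psi)\le B\mathcal E_m(\Psi)+\operatorname{Var}_{\nu^m}\Psi$, and*

$$(\nu^m\Psi-\pi_m\Psi)^2\le\frac{B\mathcal E_m(\Psi)+\operatorname{Var}_{\nu^m}\Psi}{M}. \tag{8}$$

*Proof.* An edge of $G^m$ changes one coordinate. So $\mathcal E_m(\Psi)$ is the average of $\mathcal E(\Psi(\cdot,x_{-i}))$ over a uniform index $i$ and uniform remaining coordinates $x_{-i}$. By convexity, $\mathcal E(g_\Psi)\le\mathcal E_m(\Psi)$.

The functions $g_i(x_i)-\nu g_i$ are the orthogonal projections of $\Psi$ onto mutually orthogonal subspaces of the mean-zero functions in $L^2(\nu^m)$. Thus

$$m\operatorname{Var}_\nu g_\Psi\le\sum_i\operatorname{Var}_\nu g_i\le\operatorname{Var}_{\nu^m}\Psi .$$

This proves the first claim. Since $\nu g_\Psi=\nu^m\Psi$ and $\pi g_\Psi=\pi_m\Psi$, inequality (8) follows from (1). $\square$

Let $B'$ be uniform on $\{B,B+1\}$ and independent of the walk.

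**Theorem 5.2.** *On every graph $G$, and for all $m,B\ge1$, FS started from $m$ uniform vertices has the following properties.*

*(I) The law $p_B$ is within $C/K$ of the uniform law on $E$ in total variation. Moreover, every edge $e$ satisfies*

$$\big|\,|E|\,p_B(e)-1\big|\le C\Big(\frac1K+\frac{\log n}{B}+d\,e^{-cK}\Big).$$

*(II) The law of $L_{B'}$ is within $\sqrt{3/K}$ of $\pi_m$ in total variation. Hence the whole sequence $(e_{B'+1},e_{B'+2},\dots)$ is within the same distance of a stationary sequence of uniform edges.*

*(III) If $f:E\to[0,1]$ has variance $\sigma^2=\|f-\bar f\|^2$ and $0<\epsilon\le1$, then*

$$\mathbb P\big(|\hat f_B-\bar f|\ge\epsilon\big)\le C\exp\Big(-\frac{cK\epsilon^2}{\sigma^2+\epsilon}\Big).$$

*Proof.* Parts (II) and (III) are proved in Appendix A, and part (I) in Appendix B. $\square$

The averaging in (II) is necessary. On a star with $n\to\infty$, the center is empty after an even number of steps and holds one walker after an odd number, with probability tending to one. Under $\pi_m$ each case has probability tending to $1/2$. This example also shows that no fixed $m$ makes the initial law close to $\pi_m$ on all graphs with $\kappa=1$.

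Parts (II) and (III) come from the following finer statement.

**Theorem 5.3.** *On every graph, the law of $L_{B'}$ is within $M^{-1/2}$ of $\pi_m$ in total variation. For nonzero $f$ with $\bar f=0$ and $|f|\le1$, and with $\eta$ as in Lemma 4.2,*

$$\mathbb P\Big(\max_{k\le B}\Big|\sum_{i\le k}f(e_i)\Big|\ge B\epsilon\Big)\le56\exp\Big(-c\min\Big\{\frac{B\epsilon^2}{\mathcal V(f)},N\epsilon,M\Big\}\Big)+\eta .$$

*Proof.* See Appendix A. $\square$

On a connected graph, Corollary 3.2 shows that $N$ and $M$ grow linearly in $B$ for every fixed $m$. So the law of $L_{B'}$ tends to $\pi_m$, and Borel–Cantelli along $B=2^j$ recovers the strong law of [1].

## 6. Optimality results

For $a\ge2$, let $H_{a,r}$ be the disjoint union of $r$ cliques of size $a$ and a perfect matching on $ra(a-1)$ further vertices. The cliques hold half of the edges and a fraction $1/a$ of the vertices. We have $d=2(a-1)/a$ and $\kappa=a/2$. Given $\kappa_0\ge1$, put $K_0=\min\{B,m/\kappa_0\}$.

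### 6.1 FS vs. all sampling algorithms

An *$(m,B)$-algorithm* draws at most $m$ independent uniform vertices. It may query, free of charge, the degree and neighbors of any vertex it has met, and it reads $f$ on at most $B$ edges it has met. It may be randomized and adaptive, and it may know $G$. FS is such an algorithm.

**Theorem 6.1.** *Let $\kappa_0\ge1$, $0<p\le1/4$ and $0<\epsilon\le p/4$. For all $m,B$ there is a graph with $\kappa\le\kappa_0$ on which every $(m,B)$-algorithm, for some $f:E\to\{0,1\}$ with $\bar f\le p$, misses $\bar f$ by at least $\epsilon$ with probability at least $\frac14\exp(-70K_0\epsilon^2/p)$.*

Since $\sigma^2\le p$, this matches Theorem 5.2(III).

*Proof.* Take $H_{a,r}$ with $a=\lfloor2\kappa_0\rfloor\ge\kappa_0$ and $r$ large. Put $p_0=2p$ and $p_1=2p-5\epsilon$. Under hypothesis $j\in\{0,1\}$, mark a uniformly random set of $\lfloor p_jr\rfloor$ cliques, and let $f$ be the indicator of their edges. The two values of $\bar f$ are at most $p$ and differ by more than $2\epsilon$.

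Only the first read in each clique has a conditional law that depends on $j$. Given the past, that clique is marked with probability $p_j+O(m/r)$. For large $r$, the read therefore contributes Kullback–Leibler divergence at most

$$\frac{(p_0-p_1)^2}{p_1(1-p_1)}+o(1)\le\frac{70\epsilon^2}p .$$

A clique can be met only by drawing one of its vertices. So the expected number of such reads is at most $\min\{B,m/a\}\le K_0$. By the chain rule, the two transcripts have divergence at most $70K_0\epsilon^2/p$.

The Bretagnolle–Huber inequality [19] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. An estimate with error below $\epsilon$ identifies the hypothesis, and the claim follows. $\square$

### 6.2 Distance to the steady state

**Theorem 6.2.** *Let $\kappa_0\ge3/2$. For all $m,B$, the supremum over graphs with $\kappa\le\kappa_0$ of the total variation distance is at least $c\min\{1,1/K_0\}$ in Theorem 5.2(I), and at least $c\min\{1,K_0^{-1/2}\}$ in Theorem 5.2(II).*

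*Proof.* For $a\ge3$, let $Y$ be binomial with parameters $m$ and $1/a$. Put $\ell=m/a$, $d=2(a-1)/a$ and $\zeta=(m+(a-2)Y)/(md)$. Then $\mathbb E\zeta=1$. The fourth central moment of $Y$ is at most $\operatorname{Var}Y+3(\operatorname{Var}Y)^2$, so Hölder's inequality gives $\mathbb E|Y-\ell|\ge c\min\{\ell,\sqrt\ell\}$. Hence

$$\mathbb E|\zeta-1|\ge c\min\{1,\ell^{-1/2}\}. \tag{9}$$

*Dependence on $m/\kappa_0$.* On $H_{a,1}$ with $a=\lfloor2\kappa_0\rfloor$, the number $Y$ of walkers in the clique never changes, and $D/(md)=\zeta$. So the distance in (II) is at least $\frac12\mathbb E|\zeta-1|$.

Given $Y$, each sampled edge lies in the clique with probability $\frac{a-1}{a-2}\big(1-\frac1{d\zeta}\big)$, which equals $1/2$ at $\zeta=1$. The distance in (I) is therefore at least

$$\tfrac12(\mathbb E\zeta^{-1}-1)=\tfrac12\mathbb E\big[(\zeta-1)^2/\zeta\big]\ge\tfrac12(\mathbb E|\zeta-1|)^2 .$$

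By (9), both bounds hold with $m/\kappa_0$ in place of $K_0$. It remains to prove them with $B$ in place of $K_0$. We may assume $m\ge3C_0B$ for a large constant $C_0$, since otherwise the bounds just proved suffice.

*Dependence on $B$ in (II).* Take the star on $a=\lfloor m/(C_0B)\rfloor$ vertices. It has $\kappa=1$, and $C_0B\le\ell\le2C_0B$. If $Y$ counts the walkers at the center, then again $D/(md)=\zeta$. So $\nu^m$ is at distance at least $c\ell^{-1/2}$ from $\pi_m$.

The density $h=1/\zeta$ of $\nu^m$ with respect to $\pi_m$ changes by at most $2/\ell$ in one step, so $\mathcal E_m(h)\le2/\ell^2$. Since $(1-z^k)^2\le2k(1-z)$ on $[-1,1]$, we get $\|P^kh-h\|_{\pi_m}^2\le4k/\ell^2$. Thus the law of $L_k$ is within $\sqrt k/\ell$ of $\nu^m$. The distance in (II) is at least $c\ell^{-1/2}-\sqrt{B+1}/\ell$, which is of order $B^{-1/2}$ when $C_0$ is large.

*Dependence on $B$ in (I).* Take a star with $\Delta$ leaves together with a perfect matching on $\Delta$ vertices, so that $\kappa<4/3$. Let $\Delta\to\infty$, and let $\rho$ be the fraction of walkers that start at leaves. In the limit, an empty center is entered with probability $\rho$, and an occupied center is vacated at the next step. So the center is occupied after $B$ steps with probability

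$$\frac{\rho}{1+\rho}\big(1-(-\rho)^B\big)\ge\rho(1-\rho).$$

Since $m\ge2$, we have $\mathbb E[\rho(1-\rho)]\ge1/8$. The expected number of entries to the center thus exceeds that of exits by at least $1/8-o(1)$. The uniform law gives entries and exits equal mass, so the distance in (I) is at least $c/B$. $\square$

### 6.3 Sharpness on each graph

**Theorem 6.3.** *Fix a graph with at least two undirected edges and a ratio $s=m/B$. If $f$ is symmetric and $\bar f=0$, then as $m\to\infty$, $\sqrt B\,\hat f_B$ converges in law to a centered Gaussian with variance between $\mathcal V(f)$ and $2\mathcal V(f)$. Moreover, some nonzero such $f$ has $\mathcal V(f)\ge\tau\|f\|^2/2$.*

*Proof.* The time $T=1/(sd)$ is fixed, and $S_T(f)$ is a sum of $m$ i.i.d. variables. The central limit theorem and Lemma 4.1 give the claimed limit for $S_T(f)/\sqrt B$. The law of large numbers gives $T_B\to T$ in probability.

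With $F$ as in Lemma 4.1, $S_t(f)-\int_0^t\sum_iF(X_r^i)\,dr$ is a martingale with variance $mdt\|f\|^2$. The integrand has mean zero and variance $m\,\nu(F^2)$. By Doob's inequality and stationarity, $\sup_{|t-T|\le\delta}|S_t(f)-S_T(f)|$ has $L^2$ norm $O(\sqrt{m\delta})$ for $\delta<T$. Hence $S_{T_B}(f)-S_T(f)=o(\sqrt B)$ in probability.

For the last claim, let $g$ attain the maximum defining $\tau$, and put $f=\tilde g-\pi g$. Then $\overline{f\tilde g}=\|f\|^2=\operatorname{Var}_\pi g-\mathcal E(g)/2$. If $f\ne0$, this gives

$$\frac{\mathcal V(f)}{\|f\|^2}\ge1+\frac{\|f\|^2}{Q(g)}\ge\tau-\frac12\ge\frac\tau2 .$$

If $f=0$, then $\tau\le3/2$, and any nonzero symmetric function of mean zero will do. $\square$

## 7. Related work

The closest work is [1], from which we take the algorithm, the product chain and the continuous-time representation. Ribeiro and Towsley later bounded the mean squared error of a single random walk through its spectral gap [2]. Murai et al. [3] extended FS to directed graphs and proved asymptotic unbiasedness. Uniform restarts were used to enlarge the spectral gap in [4], and they suggest the second term of $Q$. We know of no published finite-budget guarantee for FS that is free of mixing assumptions.

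The role of the ratio $\alpha/d$ was discovered in the study of sublinear algorithms. Eden, Ron and Seshadhri [7] estimate the average degree by orienting edges by degree, and Eden and Seshadhri [8] show that $O(\alpha/(d\epsilon^2))$ queries suffice. That estimator extends to additive estimation of edge averages, but its variance need not shrink with the label density. For example, if adjacent pairs of hubs have $1/p$ leaves each, it needs order $p^{-2}$ samples to see one edge between hubs. FS needs order $p^{-1}$.

Eden, Ron and Rosenbaum [5] use short random walks to sample one pointwise almost uniform edge with $O((\alpha/d)\epsilon^{-1}\log^3n)$ queries. Eden, Narayanan and Tětek [6] sample an exactly uniform edge with $O(n/\sqrt{|E|})$ queries, and $\kappa\le n/\sqrt{|E|}$ always holds. Preprocessing can lower the cost per edge when many edges are needed [9]. This does not conflict with Theorem 6.1, whose graphs are large compared with the budget.

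Bernstein inequalities for Markov chains [11, 12], for ensembles of paths [13] and for Markov processes [14] rest on a spectral gap or a related Poincaré-type condition. Our proof draws on the eigenvalue perturbation method of Lezaud [11], the forward–backward decomposition of Lyons and Zheng [15], and the resolvent norms of Kipnis and Varadhan [16]. The estimate of $U^*$ follows the idea of Barron's maximal inequality for logarithms of martingales [17].

## 8. Discussion and future work

In this work we showed that FS does not need the graph to mix. Short local moves are enough to carry uniformly placed walkers to the hubs. What remains is the risk of missing a dense region with few vertices, and $\kappa$ measures that risk. If a uniform vertex costs $c_0$ steps, a total budget $\mathcal B$ maximizes $K$ at $m=\kappa B$, where $K=\mathcal B/(1+c_0\kappa)$.

FS does not use $\kappa$, but certifying its accuracy through Theorem 5.2 requires an upper bound on it. We have not optimized the constants, and we do not claim that the pointwise bound in (I) is sharp. Extending the analysis to graphs whose incoming edges are hidden [3] remains open.

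## Appendix A. Proof of the steady-state and concentration bounds

*Proof of Theorem 5.3.* Let $\psi:V^m\to[-1,1]$ and $\Psi=\frac12(P^B+P^{B+1})\psi$. Then $\nu^m\Psi=\mathbb E\psi(L_{B'})$, $\pi_m\Psi=\pi_m\psi$ and $\operatorname{Var}_{\nu^m}\Psi\le1$. By the spectral theorem,

$$\mathcal E_m(\Psi)\le\max_{|z|\le1}\frac{(1-z)(1+z)^2z^{2B}}4\le\frac12\max_{0\le t\le1}(1-t)t^B\le\frac1{2B}.$$

So (8) gives $|\mathbb E\psi(L_{B'})-\pi_m\psi|^2\le3/(2M)$, which proves the first claim.

On the event $\{T_B\le2T\}$, each partial sum $\sum_{i\le k}f(e_i)$ with $k\le B$ equals $S_t(f)$ for some $t\le2T$. The second claim now follows from Lemmas 4.2 and 4.4. $\square$

*Proof of Theorem 5.2(II) and (III).* Part (II) follows from $M\ge K/3$ and the Markov property. For (III), apply Theorem 5.3 to $f-\bar f$. By (1), $B/\mathcal V(f-\bar f)\ge N/\sigma^2$. Also $N,M,m\ge K/3$, and $\epsilon^2/(\sigma^2+\epsilon)\le\min\{\epsilon^2/\sigma^2,\epsilon,1\}$. Thus both terms of Theorem 5.3 are at most $C\exp(-cK\epsilon^2/(\sigma^2+\epsilon))$. $\square$

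## Appendix B. Uniformity of the sampled edges

Here we prove Theorem 5.2(I).

### B.1 Total variation

Let $f$ be the indicator of a set of edges minus its mean. We show that $|\mathbb E\hat f_B|\le C/K$. Integrating (III) gives $\mathbb E\hat f_B^2\le C/K$ and $\mathbb E\hat f_{2B}^2\le C/K$. Put

$$\psi(x)=\mathbb E_xf(e_1),\qquad \Psi=\frac1B\sum_{k=0}^{B-1}P^k\psi,\qquad \Phi=(I-P^B)\Psi .$$

Then $\Psi(x)=\mathbb E_x\hat f_B$ and $\Phi(x)=2\,\mathbb E_x[\hat f_B-\hat f_{2B}]$. So both functions have variance at most $C/K$ under $\nu^m$. The spectral theorem gives $\mathcal E_m(\Phi)\le4\mathcal E_m(\Psi)$.

Let $Y=B\mathcal E_m(\Psi)$. Since $B(I-P)\Psi=(I-P^B)\psi$,

$$Y=\langle\Phi,\psi\rangle_{\pi_m}=\frac1{|E|}\sum_{(u,v)\in E}f(u,v)\,g_\Phi(u).$$

As $\bar f=0$ and $\|f\|\le1$, Cauchy–Schwarz and Lemma 5.1 give

$$Y^2\le\operatorname{Var}_\pi g_\Phi\le\tau Q(g_\Phi)\le\frac{4Y+C/K}{N}.$$

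Since $N\ge K/3$, it follows that $Y\le C/K$. Finally $\pi_m\Psi=0$, so (8) yields $(\mathbb E\hat f_B)^2\le C/(KM)\le C/K^2$.

### B.2 Individual edges

Let $t(u)=\mathbb E[T_B\mid X_0^1=u]$. Reversing time on $[0,t]$ preserves the number of jumps. Hence, for each edge $(u,v)$,

$$Bp_B(u,v)=m\int_0^\infty\mathbb P(X_t^1=u,\,S_t(1)<B)\,dt=m\int_0^\infty\mathbb P(X_0^1=u,\,S_t(1)<B)\,dt=\frac mn\,t(u).$$

That is, $|E|\,p_B(u,v)=t(u)/T$. These numbers average to one over $E$, so it suffices to bound the spread of $t(u)/T$. If $m=1$, then $K\le1$ and $t(u)\le B=dT$, so the claim is trivial.

Let $m\ge2$ and $m'=m-1$. Primes denote the process formed by walkers $2,\dots,m$. Start walker 1 at $u$, and let $R$ be its number of jumps by time $4T$. Then $R$ is independent of the times $T_k'$, and

$$0\le T_B'-T_B\le\big(T_B'-T'_{B-\min\{R,B\}}\big)+T_B'\,\mathbf 1\{T_B'>4T\}. \tag{10}$$

We need three estimates.

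*The last term.* Lemma 4.2 and Corollary 3.2, applied to $m'$ walkers, give $\mathbb P(T_B'>4T)\le e^{-cK}$. All jump rates are at least $m'$, so $\mathbb E(T_B')^2\le8(dT)^2$. By Cauchy–Schwarz, the last term of (10) has mean at most $CTde^{-cK}$.

*The jumps of walker 1.* Let $Hw(x)=\sum_{v\sim x}(\frac32w(v)-w(x))$. By Lemma 3.1,

$$\langle w,Hw\rangle_\nu\le d\big(\tfrac12\pi(w^2)-\mathcal E(w)\big)\le\kappa d\,\nu(w^2).$$

The Feynman–Kac formula gives $\mathbb E(3/2)^R=(e^{4TH}1)(u)\le\sqrt n\,e^{4\kappa B/m}$. By Jensen's inequality, $\mathbb ER\le C(\log n+\kappa B/m)$.

*The holding times.* Let $h=m'd/D'$ be the density of $\nu^{m'}$ with respect to $\pi_{m'}$. For every $k\ge0$,

$$\mathbb E(T'_{k+1}-T_k')=\frac{\langle h,(P')^kh\rangle_{\pi_{m'}}}{m'd}\le\frac{\langle h,h\rangle_{\pi_{m'}}}{m'd}=\mathbb E\frac1{D'(L_0')} .$$

The set $S=\{v:\deg(v)>2\kappa d\}$ satisfies $|E(S)|\le\kappa d|S|\le|E|/2$. So the degrees outside $S$ sum to at least $|E|/4$. The function $\xi=\deg\cdot\mathbf 1_{V\setminus S}$ therefore has $\nu\xi\ge d/4$ and $\nu(\xi^2)\le2\kappa d^2$. By (2),

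$$\mathbb P\big(D'(L_0')\le m'd/8\big)\le e^{-m'/(256\kappa)}.$$

Since $D'\ge m'$, each holding time has mean at most $C(T/B)(1+de^{-cK})$.

Taking expectations in (10) and using the three estimates, we obtain for every $u$

$$0\le\mathbb ET_B'-t(u)\le CT\Big(\frac\kappa m+\frac{\log n}B+de^{-cK}\Big).$$

As $\mathbb ET_B'$ does not depend on $u$, this proves the pointwise bound. $\square$
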